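\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{hyperref}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\ksd}{KSD}
\DeclareMathOperator{\wksd}{wKSD}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\SO}{SO}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\title{Kernel Stein Discrepancy on Lie Groups:\\A Short Proof of Strong Consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fitting a density to data on a Lie group is often obstructed by a normalizing constant that cannot be computed. The minimum kernel Stein discrepancy estimator (MKSDE) avoids this constant, and Qu, Fan and Vemuri showed that it is strongly consistent when the parameter space is the product of a compact set and a convex set. We give a short, elementary proof of their theorem and of the uniform law of large numbers behind it. The key observation is that the Stein features of all parameters in a compact set, taken together, form one continuous function of the data point. Uniform convergence then follows from the scalar strong law, with no theory of $U$-statistics. One finite cover confines the population and empirical minimizers at the same time, and also closes a gap in the original argument. The proof needs a weaker moment condition and applies to ergodic samples.
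\end{abstract}

\section{Introduction (Motivation and Earlier Work)}

Many estimation problems ask for the member of a family of densities $\{p_\theta\}$ that lies closest to a target $q$. When the data are rotations or rigid motions, these densities live on a Lie group, and their normalizing constants are seldom easy to evaluate. This makes likelihood methods costly even for the von Mises-Fisher family on $\SO(N)$.

The \emph{kernel Stein discrepancy} (KSD) \cite{chwialkowski,liu} sees a model only through the derivatives of $\log p_\theta$, so the constant drops out. Barp et al.\ \cite{barp} studied the minimizer of the empirical KSD on $\R^d$, known as the \emph{minimum kernel Stein discrepancy estimator} (MKSDE). Qu, Fan and Vemuri \cite{qfv} carried the construction over to Lie groups and allowed importance weights.

The central guarantee in \cite{qfv} is strong consistency \cite[Thm.~4.7]{qfv}. It requires no derivative in the parameter, no correct specification and no unique minimizer. The parameter may have both a compact component, such as a location, and an unbounded convex component, such as a concentration. The existence of minimizers is part of the conclusion. The original proof pays for this generality with two external uniform laws of large numbers, three auxiliary lemmas and a final argument in four stages.

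\subsection*{Contributions and Paper Organization}

We prove the full theorem (theorem \ref{consistency}), together with the uniform law \cite[Thm.~4.6]{qfv} on which it rests (theorem \ref{uniform}). There are two simplifications.
\begin{enumerate}
\item \emph{We discretize the data rather than the parameter.} The empirical KSD is the norm of an average of feature vectors. By the identity (\ref{increment}), these vectors are continuous in the data point, uniformly over compact sets of parameters. Rounding them to finitely many values leaves only the scalar strong law to apply.
\item \emph{We localize all the losses at once.} A single strict inequality, (\ref{barrier}), holds for the population loss and for every nearby empirical loss. It places all their minimizers in one compact set. The separate proofs that the set of population minimizers is non-empty and compact are no longer needed.
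\end{enumerate}
No result of \cite{qfv} is used.

\paragraph*{Organization} Section \ref{background} collects preliminaries and reviews the existing proofs. Section \ref{ksd} recalls the KSD on Lie groups, and Section \ref{mksde} states the two theorems. Section \ref{examples} gives two examples on the role of the hypotheses, and Section \ref{conclusions} concludes. The complete proofs are in the appendix.

\section{Background}\label{background}

\subsection{Lie groups and kernels}

Let $G$ be a connected $d$-dimensional Lie group with modular function $\Delta$ and a basis $D^1,\dots,D^d$ of left-invariant vector fields. Densities are taken with respect to a left Haar measure. As a manifold, $G$ has a countable dense subset.

Let $k\in C^2(G\times G)$ be a positive definite kernel with reproducing kernel Hilbert space $\cH_k$, and put $\cH:=\cH_k^d$. The definition of the KSD relies on a standard fact \cite[Lem.~4.34 and Cor.~4.36]{steinwart}: every $h\in\cH_k$ is $C^1$, and for each $x$ the maps $h\mapsto h(x)$ and $h\mapsto D^lh(x)$ are bounded linear functionals on $\cH_k$.

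\subsection{Existing proofs of consistency}

In \cite{qfv}, the squared empirical KSD is split into diagonal and off-diagonal sums. These are handled by the uniform laws of Rubin \cite{rubin} and of Yeo and Johnson \cite{yeo}, after their equicontinuity conditions have been checked. Qu and Vemuri \cite{qv} extend the results to Riemannian manifolds, by their own account along the same outline. Barp et al.\ \cite[Thm.~3]{barp} and Matsubara et al.\ \cite[Lems.~2 and 3]{matsubara} assume integrable bounds on derivatives in the parameter, which are not available here.

The closest precedent for our first step is due to Oates \cite[Lems.~5 and 6]{oates}. For a kernel that does not depend on the parameter, he obtains uniform convergence from the strong law in a Hilbert space and the reverse triangle inequality. Stein kernels do depend on the parameter, and he treats that case separately under further assumptions. We show that the short argument survives if one collects the features of all parameters into a single vector. Reading a uniform law as a strong law in a Banach space is classical. The rounding argument that we include is the usual proof of Mourier's strong law \cite{mourier}.

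Our second step uses the familiar principle that a convex function which is smaller at a point inside a compact set than anywhere on its boundary has all its minimizers in that set. See Newey and McFadden \cite[Thm.~2.7]{newey}, and Brunel \cite[Lem.~1 and Thm.~1]{brunel} for non-unique minimizers. These results have no compact factor. The appendix of \cite{qfv} already observes that, for the population loss, the boundary inequality persists when the compact parameter moves slightly. What we add is to give this inequality a uniform margin and pass it directly to the empirical losses.

\section{KSD on Lie groups}\label{ksd}

For a locally Lipschitz density $p$, the Stein operator of \cite{qfv} and its discrepancy are
\[
\cA_pf:=\sum_{l=1}^d\big[D^lf_l+f_l\,D^l\log p+f_l\,D^l\Delta\big],
\qquad
\ksd(p,q):=\sup_{f\in\cH,\ \|f\|\le1}\E_q[\cA_pf].
\]
We put $D^l\log p=0$ wherever it is undefined. Neither this convention nor the form of the coefficients multiplying $f_l$ plays any role in the proofs.

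For each $x$, the functional $f\mapsto\cA_pf(x)$ is bounded, so $\cA_pf(x)=\langle f,\xi_p(x)\rangle$ for a unique $\xi_p(x)\in\cH$. The \emph{Stein kernel} is $k_p(x,y):=\langle\xi_p(x),\xi_p(y)\rangle$.

\section{Minimum kernel Stein discrepancy estimator}\label{mksde}

\subsection{Minimization scheme}

Let $\{p_\theta\}$ be indexed by a metric space $\Theta$, and write $\ksd(\theta):=\ksd(p_\theta,q)$. Let $x_1,x_2,\dots$ be independent samples from a density $w$ that is positive wherever $q$ is, and put $q/w=0$ where $w=0$. The choice $w=q$ gives the unweighted estimator. Define
\[
\phi_\theta(x):=\frac{q(x)}{w(x)}\,\xi_{p_\theta}(x),\qquad
V_\theta(x,y):=\langle\phi_\theta(x),\phi_\theta(y)\rangle
=k_{p_\theta}(x,y)\frac{q(x)q(y)}{w(x)w(y)}.
\]
The weighted empirical KSD is given by $\wksd_n^2(\theta):=n^{-2}\sum_{i,j\le n}V_\theta(x_i,x_j)$. The set of MKSDEs and the set of best approximators are
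\[
\widehat\Theta_n:=\argmin_{\Theta}\wksd_n,\qquad \Theta_0:=\argmin_\Theta\ksd .
\]

\subsection{Asymptotic properties of KSD and MKSDE}

We use two assumptions.
\begin{enumerate}
\item[\textbf{(A1)}] The map $(\theta,x,y)\mapsto V_\theta(x,y)$ is continuous.
\item[\textbf{(A2)}] For every compact $K\subset\Theta$, the function $\sup_{\theta\in K}\sqrt{V_\theta(x,x)}$ is $w$-integrable.
\end{enumerate}
In \cite{qfv}, (A2) is assumed without the square root, which is a stronger condition. The standing assumption made there that $k$ is $C_0$-universal will not be needed.

Expanding the square gives
\begin{equation}\label{increment}
\|\phi_\theta(x)-\phi_\theta(y)\|^2=V_\theta(x,x)-2V_\theta(x,y)+V_\theta(y,y).
\end{equation}
This identity is the reason for working in the data variable. An increment in the parameter would involve $\langle\phi_\theta(x),\phi_{\theta'}(x)\rangle$, which is not a value of $V$.

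By (\ref{increment}), (A1) and (A2), each $\phi_\theta:G\to\cH$ is continuous and Bochner $w$-integrable. Since $\E_q[\cA_{p_\theta}f]=\E_w\langle f,\phi_\theta\rangle=\langle f,\E_w\phi_\theta\rangle$, we have
\begin{equation}\label{norms}
\ksd(\theta)=\|\E_w\phi_\theta\|,\qquad
\wksd_n(\theta)=\Big\|\frac1n\sum_{i=1}^n\phi_\theta(x_i)\Big\|.
\end{equation}

\begin{theorem}[Uniform convergence]\label{uniform}
Assume (A1) and (A2). Then $\wksd_n$ and $\ksd$ are continuous on $\Theta$, and for every compact $K\subset\Theta$,
\[
\sup_{\theta\in K}|\wksd_n(\theta)-\ksd(\theta)|\to0\quad\text{almost surely.}
\]
The same holds for $\wksd_n^2$ and $\ksd^2$.
\end{theorem}
\begin{proof} See \S\ref{proof-uniform}. \end{proof}

\begin{theorem}[Strong consistency]\label{consistency}
Assume (A1) and (A2), and let $\Theta=\Theta_1\times\Theta_2$ with $\Theta_1$ compact and $\Theta_2\subset\R^m$ convex. Suppose that for each $a\in\Theta_1$,
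\begin{enumerate}
\item[(i)] every $\wksd_n(a,\cdot)$ is convex on $\Theta_2$;
\item[(ii)] the set $S(a):=\argmin_{\Theta_2}\ksd(a,\cdot)$ is non-empty, compact and contained in $\inte\Theta_2$.
\end{enumerate}
Then $\Theta_0$ is non-empty and compact. Almost surely, $\widehat\Theta_n$ is non-empty and compact for all large $n$, and
\[
\sup_{\theta\in\widehat\Theta_n}\dist(\theta,\Theta_0)\to0 .
\]
\end{theorem}
\begin{proof} See \S\ref{proof-consistency}. \end{proof}

The statement in \cite{qfv} leaves the ambient space of $\Theta_2$ implicit, while its proof uses local compactness. Our proof covers every locally compact convex $\Theta_2$, as explained next. Example \ref{ex-dim} shows that the theorem fails in a general Banach space.

\paragraph*{Other parameter sets} The assumptions $\Theta_2\subset\R^m$ and $S(a)\subset\inte\Theta_2$ serve only to give $S(a)$ a compact neighborhood in $\Theta_2$. With boundaries taken relative to $\Theta_2$, the proof therefore applies to any locally compact convex $\Theta_2$, with no interior condition. One such set is $[0,\infty)$. Assumption (i) serves only to bound the loss on a segment by its larger endpoint value, so convexity of $\wksd_n^2(a,\cdot)$ would do equally well.

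\paragraph*{Dependent samples} Independence is used only to ensure that $n^{-1}\sum_ih(x_i)\to\E_wh$ almost surely for each $w$-integrable real function $h$. By Birkhoff's ergodic theorem, both theorems thus hold for every stationary ergodic sequence with marginal $w$.

\section{Examples}\label{examples}

Neither example is needed for the proofs.

\begin{example}[Every fiber must be controlled]\label{ex-fiber}
On $[0,1]\times\R$, consider the deterministic losses
\[
F_n(a,b)=(1-a)|b|+a\,|1-b/n|,\qquad F(a,b)=(1-a)|b|+a .
\]
They are continuous, they are convex in $b$, and $F_n\to F$ uniformly on compact sets. The only minimizer of $F$ is $(0,0)$, yet $(1,n)$ minimizes $F_n$. Here the analogue of (ii) fails at the single point $a=1$.

The third stage of the proof in \cite{qfv} confines $\widehat\Theta_n$ using only compactness of $\Theta_0$, uniform convergence on compact sets and convexity in each fiber. The example shows that these facts do not suffice. The convexity principle needs a good interior point in every fiber, and that stage supplies one only in the fibers that meet $\Theta_0$. Inequality (\ref{barrier}) supplies one in all of them.
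\end{example}

\begin{example}[Infinite dimension]\label{ex-dim}
Let $G=\R/\mathbb{Z}$ and $q=w=1$, and take $k$ with $\cH_k$ dense in $C(G)$. Let $\Theta_1$ be a point, let $\Theta_2$ be the Banach space of $C^1$ functions of mean zero, and put $p_\theta\propto e^{\theta}$. Then $\cA_{p_\theta}f=f'+f\theta'$, so (A1), (A2) and (i) hold. Also $\ksd(\theta)=\sup_{\|f\|\le1}\int f\theta'$ vanishes only at $\theta=0$, which gives (ii). However, $\wksd_n$ depends only on $\theta'(x_1),\dots,\theta'(x_n)$. Hence $\widehat\Theta_n$ is invariant under translation by a non-zero subspace, and is either empty or unbounded.
\end{example}

\section{Conclusions}\label{conclusions}

Strong consistency of the MKSDE on a Lie group follows from the identity (\ref{increment}), the scalar strong law and a finite cover. Once the features are defined, the group enters only through its separability. The same proof therefore applies to any loss of the form (\ref{norms}) on a separable metric space that satisfies the stated assumptions. The KSD on Riemannian manifolds in \cite{qv} has this form.

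\appendices
\section{Proof of theorems}

\subsection{Proof of theorem \ref{uniform}}\label{proof-uniform}

\begin{proof}
Fix a compact $K\subset\Theta$. Let $B$ be the space of bounded maps $u:K\to\cH$, with norm $\|u\|_B:=\sup_{\theta\in K}\|u(\theta)\|$. Put
\[
\Phi(x):=\big(\theta\mapsto\phi_\theta(x)\big),\qquad
\bar\Phi:=\big(\theta\mapsto\E_w\phi_\theta\big).
\]
By (A1), $\Phi(x)\in B$. By (A2), $\E_w\|\Phi\|_B<\infty$, and so $\bar\Phi\in B$. By (\ref{norms}) and the reverse triangle inequality,
\[
\sup_K|\wksd_n-\ksd|\le e_n:=\Big\|\frac1n\sum_{i=1}^n\Phi(x_i)-\bar\Phi\Big\|_B .
\]

The right side of (\ref{increment}) is jointly continuous and vanishes when $y=x$. Since $K$ is compact, it tends to $0$ uniformly in $\theta\in K$ as $y\to x$. Thus $\Phi:G\to B$ is continuous, and $\Phi(G)$ has a dense sequence $u_1,u_2,\dots$ because $G$ has one.

Put $u_0:=0$, and let $\Phi_M(x)$ be the first of $u_0,\dots,u_M$ that is nearest to $\Phi(x)$. This is a Borel map with finitely many values. The error $r_M:=\|\Phi-\Phi_M\|_B$ is at most $\|\Phi\|_B$ and tends to $0$ pointwise, so $\E_wr_M\to0$ by dominated convergence. The triangle inequality gives
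\[
e_n\le\frac1n\sum_{i=1}^nr_M(x_i)+\Big\|\frac1n\sum_{i=1}^n\Phi_M(x_i)-\E_w\Phi_M\Big\|_B+\E_wr_M .
\]
Apply the scalar strong law to $r_M$ and to the indicators of the finitely many level sets of $\Phi_M$. Almost surely, $\limsup_ne_n\le2\,\E_wr_M$ for every $M$, and hence $e_n\to0$.

Each $\wksd_n$ is continuous by (A1), so the uniform limit $\ksd$ is continuous on each compact set. A convergent sequence together with its limit is compact, so $\ksd$ is continuous on $\Theta$. Finally, $\ksd$ is bounded on $K$, so the squares also converge uniformly.
\end{proof}

\subsection{Proof of theorem \ref{consistency}}\label{proof-consistency}

\begin{proof}
Write $F:=\ksd$ and $F_n:=\wksd_n$. By theorem \ref{uniform}, these functions are continuous, and the convexity of $F_n(a,\cdot)$ passes to the limit $F(a,\cdot)$.

1. \emph{Choice of a compact set.} For $a\in\Theta_1$, use (ii) to pick $b_a\in S(a)$ and a compact neighborhood $C_a\subset\Theta_2$ of $S(a)$. The compact set $\partial C_a$ misses $S(a)$, so $F(a,\cdot)-F(a,b_a)$ is bounded below on it by a positive number. Since $F$ is uniformly continuous on $\Theta_1\times C_a$, there are $\epsilon_a>0$ and an open neighborhood $U_a$ of $a$ such that
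\begin{equation}\label{barrier}
F(a',c)>F(a',b_a)+2\epsilon_a\qquad\text{for all }a'\in U_a,\ c\in\partial C_a .
\end{equation}
Choose a finite set $A$ with $\Theta_1=\bigcup_{a\in A}U_a$, and put
\[
K:=\Theta_1\times\bigcup_{a\in A}C_a,\qquad
\epsilon:=\min_{a\in A}\epsilon_a,\qquad
\delta_n:=\sup_K|F_n-F| .
\]
The set $K$ is compact and non-random, so $\delta_n\to0$ almost surely by theorem \ref{uniform}. We work on this event, with $n$ so large that $\delta_n\le\epsilon$.

2. \emph{Minimizers exist and lie in $K$.} Let $g$ be $F$ or $F_n$, and let $(a',b)\in\Theta\setminus K$. Pick $a\in A$ with $a'\in U_a$. The segment from $b_a\in C_a$ to $b\notin C_a$ meets $\partial C_a$ at some point $c$. By (\ref{barrier}), the bound $\delta_n\le\epsilon$ and convexity,
\[
g(a',b_a)<g(a',c)\le\max\{g(a',b_a),\,g(a',b)\}.
\]
Hence $g(a',b)>g(a',b_a)\ge\min_Kg$. So the minimizers of $g$ over $\Theta$ are exactly its minimizers over $K$. Therefore $\Theta_0$ and $\widehat\Theta_n$ are non-empty compact subsets of $K$.

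3. \emph{Convergence.} For $\hat\theta\in\widehat\Theta_n$ and $\theta_0\in\Theta_0$,
\[
F(\hat\theta)\le F_n(\hat\theta)+\delta_n\le F_n(\theta_0)+\delta_n\le\min_\Theta F+2\delta_n .
\]
Given $\rho>0$, the continuous function $F-\min_\Theta F$ is positive on the compact set $\{\theta\in K:\dist(\theta,\Theta_0)\ge\rho\}$, so it is at least some $\eta>0$ there. Once $2\delta_n<\eta$, no point of $\widehat\Theta_n$ lies in this set. Thus $\sup_{\theta\in\widehat\Theta_n}\dist(\theta,\Theta_0)\le\rho$ for all large $n$.
\end{proof}

\end{document}
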